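# Sharp Error Bounds and Critical Radii for the Graph-Based Estimator of the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau, Cadre and Pelletier estimate the number of connected components of a density level set $\{f\ge t\}\subset\mathbb R^d$ by counting the components of a neighborhood graph on the observations at which a preliminary estimate of $f$ is at least $t$. For $d\ge 2$, we find the exact worst-case error exponent of this estimator. The preliminary estimate need not be smooth, and its error may be proportional to the radius of the graph, up to a sharp constant. For kernel estimates, we then determine to first order the smallest radius that gives the correct count. This radius jumps from the order $(\log n/n)^{1/d}$ to the order $(\log n/n)^{1/(d+2)}$ when the bandwidth falls below an explicit critical value.

*Index Terms* — Cluster analysis, Level set, Random geometric graph, Connectivity threshold, Kernel estimator.

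*AMS Classification:* 62G20, 62H30, 60D05.

## 1 Introduction

Many clustering algorithms must be told how many groups to look for. Following Hartigan [7], one can make this number a parameter of the population: given a density $f$ on $\mathbb R^d$ and a level $t>0$, it is the number $k(t)$ of connected components of $\mathcal L(t)=\{f\ge t\}$.

In the line of Cuevas, Febrero and Fraiman [4], Biau, Cadre and Pelletier [1] proposed a simple estimator $k_n(t)$. It keeps the observations at which a preliminary estimate $f_n$ is at least $t$, joins those at distance at most $r_n$, and counts components. For a regular level $t$, an estimate $f_n$ of class $\mathcal C^1$ and $\varepsilon_n=o(r_n)$, their main theorem gives

$$\mathbb P(k_n(t)\ne k(t))\le C_1r_n^{-d}e^{-C_2nr_n^d}+2\,\mathbb P(\|f_n-f\|_\infty>\varepsilon_n)+\mathbb P\Big(\inf_V\|\nabla f_n\|<\tfrac12\inf_V\|\nabla f\|\Big).\tag{1.1}$$

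Here $V$ is a neighborhood of $\{f=t\}$ and the constants are unspecified.

The main difficulty comes from false components near $\{f=t\}$, and later work has mostly dealt with them by changing the procedure. Maier, Hein and von Luxburg [9], whose setting is closest to ours, use nearest neighbor graphs and delete small components. This avoids the gradient term and weakens the coupling between $\varepsilon_n$ and the graph. Bobrowski, Mukherjee and Taylor [2], Chaudhuri, Dasgupta, Kpotufe and von Luxburg [3], Steinwart [14] and Jiang [8] compare two nearby levels. Wang, Lu and Rinaldo [15] obtain minimax rates for the cluster tree. These results do not determine when the plain count is correct. Sharp connectivity results do exist for samples in a *fixed* smooth domain (Penrose [11, 12], Penrose and Yang [13]). In our problem the domain $\{f_n\ge t\}$ depends on the sample and may be rough.

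We first replace (1.1) by a bound that has no gradient term, allows $\varepsilon_n$ to be of order $r_n$, and has the best possible exponent. We then take $f_n$ to be a kernel estimator and find the critical radius as a function of the bandwidth. Above a critical bandwidth, this radius is the one Penrose's law gives when $\mathcal L(t)$ is known, even if the error of $f_n$ is polynomially larger.

From [11, 12] we borrow the discretization of empty regions and the separate treatment of small and large components. The estimates in Lemma 3.2 are versions of results of Giné and Guillou [6] and Mason [10].

Section 2 sets out the notation and assumptions. Section 3 contains the two theorems and their proofs. The geometry is collected in Appendix A.

## 2 Notation and assumptions

Let $d\ge2$, and let $X_1,\dots,X_n$ be independent with density $f$ and law $\mu$. Fix $t>0$ with $\mathcal L(t)\neq\emptyset$, and put $M=\{f=t\}$.

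**Assumption 1**

(a) The density $f$ is continuous and $\limsup_{\|x\|\to\infty}f(x)<t$.

(b) It is of class $\mathcal C^1$ near $M$, and $g:=\min_M\|\nabla f\|>0$.

Part (b) is the assumption of [1]. Part (a) is implicit there, since $f$ is uniformly approximated by continuous functions and $\{|f-t|\le\varepsilon\}$ is taken to shrink to the compact set $M$. Under Assumption 1, $\mathcal L(t)$ is a compact manifold with boundary, so $k=k(t)$ is finite.

The *vertices* are the observations lying in $\{f_n\ge t\}$. Let $k_n(t,r)$ be the number of components of the graph joining vertices at distance at most $r$, so that $k_n(t)=k_n(t,r_n)$. The *critical radius* is

$$\rho_n=\min\{r\ge0:\ k_n(t,r)\le k\}.$$

We write $B(x,r)$ for the closed ball, $\omega$ for the volume of $B(0,1)$, and $v(s)$ for the volume of the cap $\{y\in B(0,1):y_1\ge s\}$. Thus $v(0)=\omega/2$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to 1.

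The next assumption is used only for the second theorem.

**Assumption 2** We have $f_n(x)=(nh^d)^{-1}\sum_iK((x-X_i)/h)$, where $h=h_n\to0$ and $K$ is a radial probability density of class $\mathcal C^3$ supported in $B(0,1)$.

In this case we set

$$\kappa_0=\int K^2,\qquad \kappa_1=\int(\partial_1K)^2,\qquad w=w_n=\sqrt{\frac{\log n}{nh^d}},\qquad \gamma_c=\frac{2(d-1)\,t\,\kappa_1}{(d+2)\,g^2}.$$

A continuous function $F$ *has a $\rho$-gap* if there is a nonempty compact set $\Gamma$ such that $F\ge0$ on $\Gamma$ and $F\le0$ on $\{0<\operatorname{dist}(\cdot,\Gamma)<\rho\}$. Define the nondecreasing function

$$\Lambda(\rho)=\kappa_1\inf\Big\{\int\varphi^2:\ y\mapsto y_1+(K*\varphi)(y)\text{ has a $\rho$-gap}\Big\},\qquad\rho>0,$$

and its inverses

$$\Psi_-(b)=\sup\{\rho:\Lambda(\rho)<b\},\qquad \Psi_+(b)=\sup\{\rho:\Lambda(\rho)\le b\}.$$

These depend only on $K$. For $b>1$ they are positive and finite (Lemma 3.3), and they coincide for all but countably many $b$.

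Finally, $\bar f_n$ stands for $f$ in the proof of Theorem 3.1 and for $\mathbb Ef_n$ under Assumption 2. We put $\mathcal B(u)=\{|\bar f_n-t|\le u\}$.

## 3 Main results

**Theorem 3.1** *Suppose that Assumption 1 holds. Let $r_n\to0$, $nr_n^d\to\infty$, $\varepsilon_n\ge0$ and $\varepsilon_n/r_n\to a\in[0,\infty]$. Let $\eta>0$.*

*(i) If $a<g/2$, there is $n_0$ such that, for all $n\ge n_0$ and every estimator $f_n$,*

$$\mathbb P(k_n(t)\ne k(t))\le r_n^{1-d}\exp\Big(-\big(t\,v(2a/g)-\eta\big)nr_n^d\Big)+\mathbb P(\|f_n-f\|_\infty>\varepsilon_n).$$

*(ii) If $a<g/2$, there are deterministic continuous functions $f_n$ with $\|f_n-f\|_\infty\le\varepsilon_n$ and*

$$\mathbb P(k_n(t)\ne k(t))\ge(1-o(1))\frac{Q_n}{1+Q_n},\qquad Q_n=r_n^{1-d}\exp\Big(-\big(t\,v(2a/g)+\eta\big)nr_n^d\Big).$$

*(iii) If $a>g/2$, there are such functions with $\mathbb P(k_n(t)\neq k(t))\to1$.*

The setting of (1.1) is $a=0$. There the gradient term can be dropped, and the optimal exponent is $t\omega/2$.

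**Theorem 3.2** *Suppose that Assumptions 1 and 2 hold and that $nh^{d+2}/\log n\to\gamma\in[0,\infty]$.*

*(i) If $\gamma>\gamma_c$, then, in probability,*

$$\frac{t\,\omega\,n\rho_n^d}{\log n}\to2-\frac2d.$$

*(ii) If $0<\gamma<\gamma_c$, then*

$$\Psi_-(\gamma_c/\gamma)-o_{\mathbb P}(1)\le\rho_n/h\le\Psi_+(\gamma_c/\gamma)+o_{\mathbb P}(1).$$

*(iii) If $\gamma=0$ and $h=n^{-\beta+o(1)}$ with $\frac1{d+2}\le\beta<\frac1d$, then, in probability,*

$$\frac{\rho_n}{w_n}\to\frac{\sqrt{t\kappa_0}}{g}\Big(\sqrt{3\beta d-1}-\sqrt{d(\beta(d+2)-1)}\Big).$$

*In each case there is $\delta_0>0$ such that, w.h.p., for all $r\le\delta_0$, we have $k_n(t,r)=k(t)$ if and only if $r\ge\rho_n$.*

As an example, take $h=(\gamma\log n/n)^{1/(d+2)}$ with $\gamma>\gamma_c$. The error of $f_n$ is at least of order $(nh^d)^{-1/2}$, so (1.1) yields consistency only for graphs with typical degree at least $n^{2/(d+2)-o(1)}$. By Theorem 3.2, degree of order $\log n$ suffices, with no condition on the bias. As soon as $\gamma<\gamma_c$, the polynomial degree is necessary.

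**Remark** The proof also shows that $\gamma_c$ is the threshold for the plug-in count: w.h.p., $\{f_n\ge t\}$ has exactly $k$ components in case (i), and more than $k$ in cases (ii) and (iii). The case $\gamma=\gamma_c$ and kernels of unbounded support are not covered. Our lower bounds concern $k_n(t)$, not all possible estimators.

The proofs rest on three lemmas.

**Lemma 3.1** *There are $\delta_0>0$ and events $\Omega_n$ with $\mathbb P(\Omega_n^c)\le Ce^{-cn}$ such that the following holds. Let $u_n\to0$ and let $n$ be large. On $\Omega_n\cap[\|f_n-\bar f_n\|_\infty\le u_n]$, we have $k_n(t,r)\ge k$ for all $r\le\delta_0$. The inequality is strict if some component of the graph has diameter less than $\delta_0$.*

**Proof** Choose two disjoint closed balls in the interior of each cluster, and let $\Omega_n$ be the event that each ball contains an observation. Take $\delta_0$ smaller than the distances between these balls and than half the distances between clusters. For large $n$, the observations in the balls are vertices, and all vertices are within $o(1)$ of $\mathcal L(t)$. Hence the vertices fall into $k$ groups with no edge between groups, and each group has diameter greater than $\delta_0$. $\square$

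Under Assumption 2, put $Z_n=(f_n-\bar f_n)/w$. The *Poisson model* replaces the sample by a Poisson process of intensity $nf$. Conditioning on its cardinality shows that an event of probability $o(n^{-1/2})$ in that model has probability $o(1)$ for the sample.

**Lemma 3.2** *Suppose that Assumptions 1 and 2 hold and that $w\to0$. The following statements hold in both models.*

*(a) For every $N$ there is $A$ such that, with probability $1-O(n^{-N})$,*

$$h^j\|\nabla^jZ_n\|_\infty\le A\qquad(j=0,1,2),\tag{3.1}$$

*and every point of $\{f\ge t-\tau\}$ is within $\sigma_n=A(\log n/n)^{1/d}=o(h)$ of an observation. Here $\tau$ is the constant fixed in Appendix A.*

*(b) Let $\operatorname{dist}(x_n,M)\to0$ and let $B$ be a fixed ball. Then $Z_n(x_n+h\,\cdot)$ satisfies the large deviation principle in $\mathcal C(B)$ with speed $\log n$ and good rate function*

$$I(\psi)=\min\Big\{\frac1{2t}\int\varphi^2:\ K*\varphi=\psi\text{ on }B\Big\}.$$

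*Moreover, for $u>0$,*

$$\mathbb P(\pm Z_n(x_n)\ge u)=n^{-\frac{u^2}{2t\kappa_0}+o(1)},\qquad \mathbb P(h\|\nabla Z_n(x_n)\|\ge u)=n^{-\frac{u^2}{2t\kappa_1}+o(1)}.\tag{3.2}$$

Since $(x_n)$ is arbitrary, the estimates in (b) are uniform over any sets shrinking to $M$.

**Proof** (a) Let $\psi$ be a derivative of $K$ of order at most 2. We must bound the centered sum of the $\psi((x-X_i)/h)$ by a multiple of $\sqrt{nh^d\log n}$. Tile $\mathbb R^d$ by cubes $Q$ of side $h$, and let $p_Q$ be the mass of the $h$-neighborhood of $Q$. Then $\sum p_Q\le C$.

With probability $1-O(n^{-N})$, no neighborhood with $p_Q\le n^{-N-2}$ contains two observations, and the centered sum is then $O(1)$ on these cubes. The other cubes are polynomially many. On them, apply Bernstein's inequality, with variance at most $Cnh^d$, on a grid of mesh $h/n$. Interpolation costs $O(1)$, because $\psi$ is Lipschitz and there are at most $2n$ observations outside an exponentially unlikely event. The covering statement follows from a union bound over a $\sigma_n/2$-net.

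(b) Let $\psi$ be bounded with compact support. Since $w\to0$ and $f\to t$ uniformly on $B(x_n,Ch)$, a second-order expansion gives

$$\frac1{\log n}\log\mathbb E\exp\Big(w\Big[\sum_i\psi\big(\tfrac{X_i-x_n}h\big)-\mathbb E\sum_i\psi\big(\tfrac{X_i-x_n}h\big)\Big]\Big)\to\frac t2\int\psi^2.$$

By the Gärtner–Ellis theorem [5, Theorem 2.3.6], a finite differentiable limit of this kind yields a large deviation principle whose rate is its Legendre transform. Apply it to linear combinations of translates of $K$, and to linear combinations of the $\partial_jK$, for which $\int\partial_iK\,\partial_jK=\kappa_1\delta_{ij}$. This gives (3.2) and the finite-dimensional principles.

Part (a) gives exponential tightness in $\mathcal C(B)$. Hence the principle holds in $\mathcal C(B)$, with rate equal to the supremum of the finite-dimensional rates [5, Theorem 4.6.1 and Corollary 4.2.6]. This supremum is $I$, by weak compactness of balls in $L^2$. $\square$

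**Lemma 3.3** *We have $\Lambda(0+)\le1$ and $\Lambda(\rho)\ge\kappa_1\rho^2/(4\kappa_0)$. The functions $K*\varphi$, $\varphi\in L^2$, are dense in $\mathcal C(B)$ for every ball $B$.*

**Proof** Let $\varphi_0=\partial_1K/\kappa_1$, so that $\kappa_1\int\varphi_0^2=1$. The function $y_1+K*\varphi_0$ is odd, and its gradient vanishes at $0$. The derivatives of $K$ of order at most 2 are linearly independent, as their Fourier transforms show. So there is $\varphi_1\in L^2$ such that $K*\varphi_1$ has value $0$, gradient $0$ and Hessian $-\mathrm{Id}$ at $0$. For each $\theta>0$, the choice $\varphi_0+\theta\varphi_1$ produces a gap with $\Gamma=\{0\}$. Hence $\Lambda(0+)\le1$.

Next, $|K*\varphi|\le m:=(\kappa_0\int\varphi^2)^{1/2}$. Given a $\rho$-gap, take $x\in\Gamma$ with $x_1$ maximal. Then $x_1\ge-m$, and moving from $x$ along the first axis shows that $x_1+\rho\le m$. Thus $\rho\le2m$.

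Finally, a finite signed measure $\pi$ on $B$ that annihilates every $K*\varphi$ satisfies $K*\pi=0$. Its Fourier transform is entire and vanishes near $0$, so $\pi=0$. $\square$

### Proof of Theorem 3.1

Write $r=r_n$ and $\varepsilon=\varepsilon_n$.

**Part (i).** Fix $s\in(2a/g,1)$ and a small $\eta>0$, and take $R,\delta$ from Proposition A.2. Let $\mathcal V(z)$ be $r^{-d}$ times the total volume of the empty grid cubes meeting $B(z,(R+1)r)$. The number of cubes meeting this ball is bounded. So, if $f\ge t-\eta$ on $B(z,(R+2)r)$, a union bound over families of cubes gives

$$\mathbb P(\mathcal V(z)\ge u)\le C\exp(-(t-\eta)\,u\,nr^d).\tag{3.3}$$

Suppose that $\|f_n-f\|_\infty\le\varepsilon$. Put $S=\{f_n\ge t\}$ and $S^+=\{f\ge t-\varepsilon\}$. By Proposition A.1(d), $S^+$ has $k$ components. We check that $(S,S^+)$ is $(s,R,r)$-flat for large $n$.

Let $x\in S^+$. If $f\ge t+\varepsilon$ on $B(x,Rr)$, then this ball lies in $S$ and (A.1) holds with $q=-R$. Otherwise $x\in\mathcal B(Cr)$ and $\|\nabla f(x)\|\ge g-o(1)$. On $B(x,Rr)$, $f$ differs from its linearization at $x$ by at most $\xi_nr$, where $\xi_n\to0$ does not depend on $x$. Then (A.1) holds with

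$$\nu=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad qr=\frac{t+\varepsilon+\xi_nr-f(x)}{\|\nabla f(x)\|}\le sr,$$

because $2(\varepsilon+\xi_nr)\le sr\|\nabla f(x)\|$.

Fix $r$-nets of $S^+$ and of $\mathcal B(Cr)$, with $O(r^{-d})$ and $O(r^{1-d})$ points respectively (Proposition A.1(b)). If $k_n(t)>k$, Proposition A.2 shows that $\mathcal V\ge\omega-\eta$ somewhere on the first net, or $\mathcal V\ge v(s)-\eta$ somewhere on the second. Put

$$p=r^{1-d}\exp\big(-(t-\eta)(v(s)-\eta)nr^d\big).$$

Since $d\le2(d-1)$ and $\omega\ge2v(s)$, (3.3) bounds the probability of these two events by $C(p^2+p)$. Being at most 1, it is at most $C'p$.

By Lemma 3.1, the case $k_n(t)<k$ adds at most $Ce^{-cn}$. This term and the constants can be absorbed in the exponent, since $r\to0$ and $nr^d\to\infty$. As $s$ and $\eta$ are arbitrary, (i) follows.

**Part (ii).** Let $U$ be a small neighborhood of a point of $M$ where $\|\nabla f\|=g$, and let $\zeta>0$ be small. With $G$ as in Proposition A.1, choose at least $cr^{1-d}$ points $z_j\in U$, more than $4r$ apart, with $f(z_j)=t-\varepsilon+G\zeta r$. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on the balls $B(z_j,\zeta r)$ and to 0 outside the balls $B(z_j,2\zeta r)$. Set

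$$f_n=f-\varepsilon+2\varepsilon\chi,\qquad T_j=\{y:\ 2\zeta r<\|y-z_j\|\le(1+2\zeta)r,\ f(y)\ge t+\varepsilon\}.$$

Let $E_j$ be the event that $B(z_j,\zeta r)$ contains an observation and $T_j$ contains none. On $E_j$, the ball $B(z_j,2\zeta r)$ contains a vertex, and no edge leaves it. By Lemma 3.1, $k_n(t)>k$ on $E_j\cap\Omega_n$.

Every $y\in T_j$ satisfies

$$\langle\nabla f(z_j),y-z_j\rangle\ge2\varepsilon-G\zeta r-o(r).\tag{3.4}$$

So $\mu(T_j)\le(t\,v(2a/g)+\eta/2)r^d$ for large $n$, if $U$ and $\zeta$ are small enough. Let $p_j=(1-\mu(T_j))^n$. Then $Q:=\sum p_j\ge Q_n$ for large $n$, and $\mathbb P(E_j)\ge p_j(1-e^{-cnr^d})$. Since the $T_j$ are disjoint, $\mathbb P(E_i\cap E_j)\le p_ip_j$ for $i\neq j$. The second moment inequality gives

$$\mathbb P\Big(\bigcup_jE_j\Big)\ge(1-o(1))\frac{Q^2}{Q+Q^2}.$$

As $\mathbb P(\Omega_n^c)=o(Q_n/(1+Q_n))$, this proves (ii).

**Part (iii).** Use the same construction with $\min(\varepsilon,gr)$ in place of $\varepsilon$. By (3.4), $T_1$ is empty when $U$ and $\zeta$ are small. Hence $\mathbb P(E_1)\to1$. $\square$

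### Proof of Theorem 3.2

Let $\mathcal E_n$ be the intersection of $\Omega_n$ with the event of Lemma 3.2(a) for $N=1$. Pathwise statements below are made on $\mathcal E_n$, for large $n$. The last assertion of the theorem follows from Lemma 3.1, since $k_n(t,r)$ is nonincreasing in $r$. By the same lemma, to prove $\rho_n>r$ it is enough to find a component of diameter $o(1)$ at radius $r$.

#### Case (i)

Here $w=O(h)$. Define $r=o(h)$ by $t\omega nr^d=\theta(2-2/d)\log n$, with $\theta>0$ fixed.

*Flatness.* Choose $u$ with $g\sqrt{\gamma_c}<u<g\sqrt\gamma$, so that $u^2/(2t\kappa_1)>\frac{d-1}{d+2}$. The band $\mathcal B(Aw)$ has an $(h/\log n)$-net with at most $n^{\frac{d-1}{d+2}+o(1)}$ points. By (3.2) on the net and (3.1) between its points, w.h.p. $h\|\nabla Z_n\|\le u+o(1)$ on the band. Therefore, on the band,

$$\|\nabla f_n\|\ge g-u/\sqrt\gamma-o(1)\ge c.$$

Call $\mathcal E_n'$ the intersection of this event with $\mathcal E_n$. On $\mathcal E_n'$, the set $S=\{f_n\ge t\}$ has $k$ components, by Proposition A.1(d). The gradients $\nabla\bar f_n$ are equicontinuous near $M$, and $\|\nabla^2(f_n-\bar f_n)\|_\infty\le C/h$. Hence, uniformly over $x$ with $f_n(x)=t$ and $\|y-x\|=O(r)$,

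$$f_n(y)-t=\langle\nabla f_n(x),y-x\rangle+o(r),\qquad c\le\|\nabla f_n(x)\|\le C.\tag{3.5}$$

In particular, $(S,S)$ is $(s,R,r)$-flat for any fixed $s\in(0,1)$ and $R$.

*Upper bound.* Let $\theta>1$, fix a small $\eta$, and choose $s>0$ with $v(s)\ge\omega/2-\eta$. Define $R$ and $\mathcal V$ as in the previous proof. If $k_n(t,r)>k$ on $\mathcal E'_n$, Proposition A.2 and (3.5) leave two possibilities:

- $\mathcal V(z)\ge\omega-\eta$ at a point $z$ of a fixed $r$-net of $\{\bar f_n\ge t-Aw\}$;
- $\mathcal V(z)\ge\omega/2-2\eta$ and $|f_n(z)-t|\le Cr$ at a point $z$ of a fixed $r$-net of $\mathcal B(Aw+Cr)$.

By (3.3), the first has probability at most $n^{1-\theta(2-2/d)+O(\eta)}$, which tends to 0.

For the second, condition on the indices and positions of the observations in $B(z,(R+2)r)$. This determines $\mathcal V(z)$. Except with probability $O(e^{-n})$, at least $n/2$ observations remain. They are conditionally i.i.d., and the corresponding variables $K((z-X_i)/h)$ are bounded, with variance at least $ch^d$ because $r=o(h)$. By the Berry–Esseen inequality, the conditional probability that $|f_n(z)-t|\le Cr$ is at most

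$$\pi_n=\min\Big(1,\ Cr\sqrt{nh^d}+C/\sqrt{nh^d}\Big).$$

The net has at most $C(w+r)r^{-d}$ points. Since $rnh^d\ge cn^{\frac2{d+2}-\frac1d}\ge c$, we have

$$(w+r)r^{-d}\pi_n\le Cr^{1-d}\sqrt{\log n}.$$

By (3.3), the second possibility has probability at most $n^{(1-1/d)(1-\theta)+O(\eta)}+o(1)$, which also tends to 0. So $\rho_n\le r$ w.h.p.

*Lower bound.* Let $\theta<1$. We locate the boundary of $S$ first, and then resample observations in a way that hardly moves it.

Take a small box around a point of $M$, with vertical axis along the gradient there. Choose it so that $f>0$ on the box, $f>t$ on its top face and $f<t$ on its bottom face. Place in it vertical columns of width $\ell\sim r\log n$ on a grid of mesh $\ell(\log n)^4=o(h)$, and cut them into cubes of side $\ell$. There are $n^{1-1/d+o(1)}$ columns.

Let $X'=(X_i')$ be a sample from $f$, with estimator $f'_n$. If $X_i'$ lies in one of these cubes $Q$, draw $X_i$ independently from $\mu(\cdot\mid Q)$. Otherwise put $X_i=X_i'$. Then $(X_i)$ is a sample from $f$.

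The variables $K((x-X_i)/h)-K((x-X'_i)/h)$ are i.i.d., centered and bounded by $C\ell/h$. They are nonzero with probability at most $Ch^d(\log n)^{-4}$, and they vanish for $x$ outside a fixed ball. Bernstein's inequality on a grid of mesh $n^{-2}$ gives, w.h.p.,

$$\|f_n-f_n'\|_\infty\le\frac{C\ell}{nh^{d+1}}\Big(\sqrt{nh^d(\log n)^{-3}}+\log n\Big)\le\frac{C\ell}{(\log n)^2}=o(r).\tag{3.6}$$

W.h.p., $X'$ satisfies $\mathcal E'_n$ and, by Chernoff's bound, has $N_Q=(1+o(1))n\mu(Q)$ points in every cube $Q$. Condition on such an $X'$. On the axis of column $j$, choose $z_j$ with $f_n'(z_j)=t$, and let $\nu_j$ be the direction of $\nabla f'_n(z_j)$. For a small $\zeta>0$, put

$$B_j=B(z_j+2\zeta r\nu_j,\zeta r),\qquad T_j=\{y\in B(z_j,(1+3\zeta)r):\langle y-z_j,\nu_j\rangle\ge-\zeta r\}\setminus B_j.$$

Both sets lie in column $j$. Let $E_j$ be the event that $(X_i)$ meets $B_j$ and misses $T_j$. These events are conditionally independent, and

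$$\mathbb P(E_j\mid X')\ge(1-e^{-cnr^d})\prod_Q\Big(1-\frac{\mu(T_j\cap Q)}{\mu(Q)}\Big)^{N_Q}\ge n^{-\theta(1-1/d)-O(\zeta)}.$$

For small $\zeta$, some $E_j$ therefore occurs w.h.p. By (3.5) for $f_n'$ and by (3.6), w.h.p. for all $j$,

$$B_j\subset S\cap B(z_j,(1+3\zeta)r)\subset B_j\cup T_j.$$

On $E_j$, the observations in $B_j$ then form a component. So $\rho_n>r$ w.h.p., and (i) is proved.

#### Two facts for the remaining cases

From now on $h=O(w)$. We use the following.

**(F1)** For fixed $\eta>0$, every $y$ with $f_n(y)\ge t+\eta w$ is within $\sigma_n$ of a vertex. Indeed, over a distance $\sigma_n$, both $f_n-\bar f_n$ and the truncation of $\bar f_n$ in Proposition A.1(a) vary by $o(w)$.

**(F2)** If every point of a connected set is within $u$ of a vertex, then the vertices within $u$ of that set lie in one component at radius $2u$. Otherwise their closed $u$-balls would disconnect the set.

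#### Case (ii)

Here $h/w\to\sqrt\gamma$ and $h^{1-d}=n^{\frac{d-1}{d+2}+o(1)}$. Put $b=\gamma_c/\gamma$, so that

$$\frac{g^2\gamma\,b}{2t\kappa_1}=\frac{d-1}{d+2}.\tag{3.7}$$

*Lower bound.* Suppose that $\Lambda(\rho)<b$. Choose $\varphi$ with $\kappa_1\int\varphi^2<b$ such that $F=y_1+K*\varphi$ has a $\rho$-gap around some $\Gamma$. Fix a small $\xi>0$, let $\Sigma=\{\xi\le\operatorname{dist}(\cdot,\Gamma)\le\rho-\xi\}$, and let $B=B(0,R)$ contain $\Gamma\cup\Sigma$. By the density statement in Lemma 3.3, a small change of $\varphi$ gives $F\ge2c$ on $\Gamma$ and $F\le-2c$ on $\Sigma$, while keeping $\kappa_1\int\varphi^2<b$.

Since $K$ is radial, we may choose coordinates such that $\nabla f(x_0)=(g,0,\dots,0)$ at some $x_0\in M$. In a small neighborhood $U$ of $x_0$, take at least $c'h^{1-d}$ points $z_j$ with $\bar f_n(z_j)=t$, more than $(2R+2)h$ apart. Let $E_j$ be the event that $Z_n(z_j+h\,\cdot)$ lies in a small open ball of $\mathcal C(B)$ around $g\sqrt\gamma\,K*\varphi$. If this ball and $U$ are small enough, then on $E_j$,

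$$\sup_{y\in B}\Big|\frac{f_n(z_j+hy)-t}{gh}-F(y)\Big|\le c.$$

In the Poisson model the $E_j$ are independent, each of probability at least $n^{-g^2\gamma\int\varphi^2/(2t)-o(1)}$. By (3.7), the probability that none occurs is at most $\exp(-n^{c''})$. So, for the sample, some $E_j$ occurs w.h.p. Then there is a vertex within $\sigma_n$ of $z_j+h\Gamma$, by (F1), and none in $z_j+h\Sigma$. Hence $\rho_n\ge(\rho-2\xi)h$.

*Upper bound.* Suppose that $\Lambda(\rho)>b$, and consider the graph of radius $\rho h$. The set $P=\{\bar f_n\ge t+(A+1)w\}$ has $k$ components. By (F1) and (F2), the vertices within $\sigma_n$ of $P$ lie in at most $k$ components, which we call *main*. If $\rho_n>\rho h$, there is another component $\mathcal A$, contained in $\mathcal B((A+1)w)$.

We first bound its diameter. Choose constants $c_1>0$ and $C_1>\rho$ with $3c_1w\le g\rho h/4$ and $(A+1+c_1)w\le gC_1h/2$. We claim that every $x\in\mathcal A$ is within $C_1h$ of a point where $|Z_n|\ge c_1$. If not, follow the ray from $x$ in the direction $\nabla f(x)$, along which $\bar f_n$ grows at rate at least $g/2$. Between the distances $\rho h/2$ and $C_1h$ we have $f_n\ge t+c_1w$, and this segment ends in $P$. By (F1) and (F2), $x$ would lie in a main component. This proves the claim.

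If $\operatorname{diam}\mathcal A>Rh$, then $\mathcal A$ contains $N$ vertices more than $(2C_1+4)h$ apart in a ball of radius $Rh$, where $N=N(R)\to\infty$ as $R\to\infty$. By the claim and (3.1), for a small constant $c_2$, there are $N$ points of $c_2h\mathbb Z^d\cap\mathcal B(Ch)$ at which $|Z_n|\ge c_1/2$. They are more than $2h$ apart and form a set of diameter $O(Rh)$. There are at most $C_R\,n$ such sets. In the Poisson model, each has probability at most $n^{-cN}$, by independence and (3.2), with $c$ not depending on $R$. So, for a large fixed $R$, w.h.p. every non-main component has diameter at most $Rh$.

Such an $\mathcal A$ is within $Ch$ of a point $z$ of a fixed $h$-net of $\{\bar f_n=t\}$, which has $O(h^{1-d})$ points. Let $B=B(0,R+C+\rho+1)$. By (3.7), we can choose $\alpha$ with

$$\frac{d-1}{d+2}<\alpha<\frac{g^2\gamma\Lambda(\rho)}{2t\kappa_1}.$$

We claim that, for some $\eta>0$ and all large $n$, $Z_n(z+h\,\cdot)$ must be at distance at least $\eta$ from the compact set $\{I\le\alpha\}\subset\mathcal C(B)$.

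If not, there is a sequence of sample sizes and outcomes along which

- $z\to x\in M$;
- $(\mathcal A-z)/h\to\Gamma$ in Hausdorff distance;
- $Z_n(z+h\,\cdot)\to K*\varphi$ uniformly on $B$, with $\int\varphi^2\le2t\alpha$.

Then $(f_n(z+h\,\cdot)-t)/h$ converges uniformly on $B$ to $F=\langle\nabla f(x),\cdot\rangle+K*\varphi/\sqrt\gamma$, and $F\ge0$ on $\Gamma$. If $F(y)>0$ and $0<\operatorname{dist}(y,\Gamma)<\rho$, then (F1) gives a vertex outside $\mathcal A$ and adjacent to it, which is impossible. So $F$ has a $\rho$-gap. Rotating and dividing by $\|\nabla f(x)\|\ge g$, we get $\Lambda(\rho)\le2t\alpha\kappa_1/(g^2\gamma)$. This contradicts the choice of $\alpha$ and proves the claim.

By Lemma 3.2(b), the event in the claim has probability at most $n^{-\alpha+o(1)}$ for each $z$. Summing over the net shows that $\rho_n\le\rho h$ w.h.p. This proves (ii).

#### Case (iii)

Now $h=o(w)$. Put

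$$\alpha_0=\frac{d(\beta(d+2)-1)}2,\qquad\alpha_1=\frac{3\beta d-1}2,\qquad u_i=\sqrt{2t\kappa_0\alpha_i}.$$

Then $\alpha_1>\alpha_0\ge0$, and

$$(w/h)^d=n^{\alpha_0+o(1)},\qquad w/h^d=n^{\alpha_1+o(1)},\qquad w^{1-d}=n^{\alpha_1-\alpha_0+o(1)}.$$

We must show that $\rho_n/w\to(u_1-u_0)/g$. Define the depth $D=(t-\bar f_n)/w$, so that $f_n\ge t$ exactly where $Z_n\ge D$. We show that vertices are dense at scale $w$ down to depth $u_0$, and that isolated groups reach depth $u_1$. Fix a small $\eta>0$.

*Upper bound.* The band $\{|D|\le A\}$ has an $(h/\log n)$-net with at most $n^{\alpha_1+o(1)}$ points. By (3.1) and (3.2), w.h.p. $Z_n\le u_1+\eta$ on this band. Every vertex then has depth at most $u_1+\eta$.

The set $P=\{D\le u_0-\eta\}$ has $k$ components. We claim that w.h.p. each of its points is within $3\eta w$ of a vertex. Where $D\le-A-1$, this follows from (F1). Cover the rest of $P$ by polynomially many balls of radius $\zeta w$ centered in it, where $\zeta=\min(\eta,\eta/(4G))$. On each ball, $D\le u_0-3\eta/4$.

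Each ball contains $m\ge c(w/h)^d$ points more than $2h$ apart. In the Poisson model, the values of $Z_n$ at these points are independent. By (3.2), the probability that all are below $u_0-\eta/2$ is at most $\exp(-n^c)$ if $u_0>0$, and at most $n^{-cm}$ if $u_0=0$. Since $m\to\infty$, both bounds are smaller than any power of $1/n$. So w.h.p. every ball contains a point where $f_n\ge t+\eta w/4$, and (F1) proves the claim.

By (F2), the vertices within $3\eta w$ of $P$ lie in at most $k$ components at radius $6\eta w$. By Proposition A.1(a), every vertex is within $(u_1-u_0+2\eta)w/(g-\eta)$ of $P$. Hence, w.h.p.,

$$\frac{\rho_n}w\le\frac{u_1-u_0+2\eta}{g-\eta}+6\eta.$$

*Lower bound.* Let $r=(u_1-u_0-4\eta)w/(g+\eta)$. Near a point of $M$ where $\|\nabla f\|=g$, we have $\|\nabla\bar f_n\|\le g+\eta$. Choose there at least $cw^{1-d}$ points $z_j$ of depth $u_1-2\eta$, more than $4r$ apart. Take $\zeta>0$ so small that $2\zeta w\le r$ and $|D-D(z_j)|\le\eta/2$ on $B(z_j,\zeta w)$. In each of these balls choose $n^{\alpha_0+o(1)}$ *sites* more than $2h$ apart. For a site $x$, put

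$$\Sigma_x=\{y:2h\le\|y-x\|\le r+2h\},\qquad E_x=[Z_n(x)\ge u_1-\eta]\cap\Big[\sup_{\Sigma_x}Z_n<u_0+\eta\Big].$$

On $\Sigma_x$ we have $D\ge u_0+3\eta/2-o(1)$. So, on $E_x$, the shell $\Sigma_x$ contains no vertex, while (F1) gives a vertex within $\sigma_n$ of $x$. Thus $E_x$ implies $\rho_n>r$.

In the Poisson model, the two events defining $E_x$ are independent. The second has probability tending to 1, by (3.1) and (3.2) on an $(h/\log n)$-net of $\Sigma_x$ with $n^{\alpha_0+o(1)}$ points. Two sites of the same ball lie in each other's shells, so their events are disjoint. Different balls give independent events. The probability that no $E_x$ occurs is therefore at most

$$\exp\Big(-n^{\alpha_1-(u_1-\eta)^2/(2t\kappa_0)+o(1)}\Big)\le\exp(-n^c).$$

So $\rho_n>r$ w.h.p. for the sample. Letting $\eta\to0$ completes the proof. $\square$

## A Geometrical results

Fix $\tau\in(0,t)$ such that $\{f\ge t-\tau\}$ is compact and such that, near $W=\{|f-t|\le\tau\}$, $f$ is $\mathcal C^1$ with $\|\nabla f\|\ge g/2$. For both meanings of $\bar f_n$, we have $\bar f_n\to f$ locally uniformly, $\nabla\bar f_n\to\nabla f$ uniformly near $W$, and $\bar f_n\le t-\tau$ outside a fixed ball.

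**Proposition A.1** *Suppose that Assumption 1 holds. Let $u_n\ge0$ and $\ell_n>0$ tend to 0, and let $-u_n\le u\le u'\le u_n$. For large $n$, the following hold.*

*(a) The band $\mathcal B(u_n)$ is within $o(1)$ of $M$. The truncation of $\bar f_n$ at the levels $t\pm\tau/2$ is Lipschitz, with a constant $G$ independent of $n$. Every point of $\{\bar f_n\ge t+u\}$ is within $(u'-u)/(g-o(1))$ of $\{\bar f_n\ge t+u'\}$.*

*(b) The band $\mathcal B(u_n)$ has an $\ell_n$-net with at most $C(u_n+\ell_n)\ell_n^{-d}$ points.*

*(c) If $U$ is a fixed neighborhood of a point of $M$, then $U\cap\{\bar f_n=t+u\}$ contains at least $c_U\ell_n^{1-d}$ points more than $\ell_n$ apart.*

*(d) Let $\psi$ be continuous, with a nonzero gradient at each point of $\mathcal B(u_n)$, and suppose that*

$$\{\bar f_n\ge t+u_n\}\subset\{\psi\ge t\}\subset\{\bar f_n\ge t-u_n\}.$$

*Then $\{\psi\ge t\}$ has $k$ components. In particular, so has $\{\bar f_n\ge t+u\}$.*

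**Proof** (a) The first assertion follows from compactness. The second holds because $\mathcal B(\tau/2)\subset W$ for large $n$. For the third, a point $x$ not already in the smaller set lies in $\mathcal B(u_n)$. On any segment of length $o(1)$ from $x$ in the direction $\nabla f(x)$, $\bar f_n$ grows at rate at least $g-o(1)$.

(b) Cover $W$ by finitely many balls, on each of which one fixed directional derivative of $\bar f_n$ is at least $g/4$. By Fubini's theorem, $\mathcal B(u_n+G\ell_n)$ has volume at most $C(u_n+\ell_n)$. This set contains the disjoint balls of radius $\ell_n/3$ around a maximal $\ell_n$-separated subset of $\mathcal B(u_n)$.

(c) Apply the intermediate value theorem on short segments parallel to the gradient at the given point, placed on a grid of mesh $2\ell_n$.

(d) The set $\{\psi\ge t\}$ is within $o(1)$ of $\mathcal L(t)$ and meets every cluster, so it has at least $k$ components.

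For the converse, we use a variant of the critical point argument of [1, Lemma 3.2]. A maximizer of a function over a component of a compact upper level set cannot have a nonzero gradient, since a short ascending segment would stay in that component.

The interior of each cluster is connected, being the interior of a connected manifold with boundary. Hence some compact set $S_0\subset\{f>t\}$ with $k$ components contains $\{f\ge t+\tau\}$. For large $n$, $S_0\subset S_1:=\{\bar f_n\ge t+u_n\}$. The maximizer of $\bar f_n$ on a component of $S_1$ lies outside $W$, hence in $S_0$. So $S_1$ has at most $k$ components. Likewise, every component of $\{\psi\ge t\}$ meets its subset $S_1$, so there are at most $k$ of them. $\square$

Let $S\subset S^+\subset\mathbb R^d$. We call the pair $(S,S^+)$ *$(s,R,r)$-flat* if, for each $x\in S^+$, there are a unit vector $\nu$ and a number $q\le s$ such that, for all $y\in B(x,Rr)$,

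$$\langle y-x,\nu\rangle\ge qr\ \Longrightarrow\ y\in S\ \Longrightarrow\ \langle y-x,\nu\rangle\ge(q-s)r.\tag{A.1}$$

Inside the slab of width $sr$, the set $S$ is arbitrary.

**Proposition A.2** *Let $d\ge2$, $s\in[0,1)$ and $\eta>0$. There are $R>0$ and $\delta\in(0,1)$ with the following property. Let $r>0$, let $\mathcal X$ be finite, and let $(S,S^+)$ be $(s,R,r)$-flat. Tile $\mathbb R^d$ by a grid of cubes of diameter $\delta r$, and call a cube empty if it misses $\mathcal X$.*

*Suppose that the graph of radius $r$ on $\mathcal X\cap S$ has more components than $S^+$. Then there is $x\in S^+$ such that the total volume $\mathcal U$ of the empty cubes meeting $B(x,Rr)$ satisfies one of the following:*

- $\mathcal U\ge(\omega-\eta)r^d$;
- $\mathcal U\ge(v(s)-\eta)r^d$ *and* $B(x,Rr)\not\subset S$.

**Proof** By scaling, take $r=1$. If $\mathcal A$ is a component of the graph, then

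$$S\cap\{0<\operatorname{dist}(\cdot,\mathcal A)\le1\}\ \text{ contains no point of }\mathcal X.\tag{A.2}$$

We take $R$ large and $\delta$ small, and distinguish three cases. In each, $(\nu,q)$ is given by (A.1) at the chosen point $x$.

*Case 1: some $x\in S^+$ has no vertex in $B(x,3)$.* The ball $B(x+2\nu,1)$ lies in $S\cap B(x,3)$, so it misses $\mathcal X$. The cubes meeting $B(x+2\nu,1-\delta)$ are empty. Hence $\mathcal U\ge\omega(1-\delta)^d\ge\omega-\eta$.

*Case 2: some component $\mathcal A$ has diameter at most $R-1$.* Take $x\in\mathcal A$. We use the decomposition into normal cones familiar from Steiner's formula. For $y\in\mathbb R^d$, let $a(y)$ maximize $\langle a,y\rangle$ over $a\in\mathcal A$, with ties broken by a fixed order, and put $T(y)=a(y)+y$. For $a\in\mathcal A\setminus\{a(y)\}$,

$$\|T(y)-a\|^2=\|y\|^2+2\langle y,a(y)-a\rangle+\|a(y)-a\|^2>\|y\|^2.$$

So $a(y)$ is the unique point of $\mathcal A$ nearest to $T(y)$. Therefore $T$ is injective and, being a piecewise translation, preserves volume. Let

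$$Y=\{y:\ \delta<\|y\|\le1-\delta,\ \langle y,\nu\rangle\ge s+\delta\}.$$

Any $z$ within $\delta$ of a point of $T(Y)$ satisfies $0<\operatorname{dist}(z,\mathcal A)\le1$ and lies in $B(x,R)$. It also satisfies $\langle z-x,\nu\rangle\ge(q-s)+s=q$, so $z\in S$. By (A.2), all cubes meeting $T(Y)$ are empty. Hence $\mathcal U\ge\operatorname{vol}(Y)\ge v(s)-\eta$.

If $B(x,R)\subset S$, the last constraint in the definition of $Y$ can be dropped, and $\mathcal U\ge\omega-\eta$.

*Case 3: neither of the above holds.* Some component of $S^+$ meets two components of the graph, and it is covered by the closed balls of radius 3 around the vertices. By connectedness, there are distinct components $\mathcal A,\mathcal A'$ and vertices $x\in\mathcal A$, $x'\in\mathcal A'$ with $\|x-x'\|\le6$. Put

$$\lambda=(1-s)/2,\qquad H=\{y:\langle y-x,\nu\rangle\ge q+\lambda\}.$$

Let $10\le u\le(R-1)/2$. Both components have diameter greater than $R-1$, so there are $p\in\mathcal A$ and $p'\in\mathcal A'$ at distances from $x$ in $[u,u+1]$. By (A.1), projecting them onto $H$ moves each by at most $s+\lambda=1-\lambda$. The projections lie in

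$$H_u=H\cap\{y:u-1\le\|y-x\|\le u+2\},$$

which is connected because $d\ge2$.

The function $\operatorname{dist}(\cdot,\mathcal A)$ is at most $1-\lambda$ at the projection of $p$ and greater than $\lambda$ at that of $p'$. So it takes a value in $[\lambda,1-\lambda]$ at some $y_u\in H_u$. By (A.1) and (A.2), the open ball of radius $\lambda$ around $y_u$ misses $\mathcal X$.

For $u=10,20,\dots$, these balls are disjoint. If $\delta<\lambda/2$, we obtain

$$\mathcal U\ge\lfloor(R-1)/20\rfloor\,\omega\,(\lambda/2)^d,$$

which is at least $\omega$ for large $R$. $\square$
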